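# Learning Expected Reward for Switched Linear Control Systems without Mixing: The Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to learn the steady-state reward of a switched linear dynamical system (SLDS) on $\mathbb R^n$. The noise is Gaussian, the regions are known but arbitrary, and the $M$ unknown matrices have squared norm at most $\gamma<1$. Such a system can take exponentially long in $n$ to mix. We prove that its invariant distribution is nevertheless Lipschitz in the matrices, with constant $\tilde O(n^{\max(1,D/2)})$, where $D=\log M/\log(1/\gamma)$. The reward of the least-squares model is $\epsilon$-accurate after $\tilde O(n^{\max(2,D)}/\epsilon^2+n^4)$ well-excited transitions per mode, and certainty-equivalent average-reward control is near-optimal. Two case studies show that no estimator improves the exponent $\max(2,D)$.

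## 1 Introduction

Non-asymptotic analysis of average-reward control usually measures the difficulty of a problem by a mixing time or a bias span (e.g., [22]). For SLDSs, Naeem and Pajic [10] showed that time averages learn the expected reward from on the order of $n/(\beta\epsilon^2\delta(1-\gamma))$ samples, and proposed this as a basis for average-reward optimal control. They allow any decomposition of the state space into regions. However, their minorization constant $\beta$ is at most $(2\pi)^{-n/2}$, so the bound is exponential in the dimension. Their later concentration results need independent trajectories that have already mixed [11], or a hyperboundedness condition [12].

The alternative is to fit a model and evaluate its reward. Finite-sample identification of switched systems is studied in [16, 21]. Standard perturbation bounds [9, 15] then multiply the model error by the mixing time, which brings the exponential back. For finite chains, O'Cinneide [14] showed that entrywise relative errors are amplified only by the number of states; see [17, 19] for refinements. These are the closest precedents for our method, but a discretization of $\mathbb R^n$ has exponentially many states.

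In this work we show that the exponential cost is real for time averages and is avoided by a fitted model. We also find the optimal degree of the polynomial that replaces it.

### 1.1 Preliminaries and Background

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm of a tuple of matrices, and $\|\cdot\|_*$ the nuclear norm. $\mathcal B_\alpha$ is the centered ball of radius $\alpha$, $\chi$ an indicator, and $\wedge$ the minimum. We write $\mathcal L(\cdot)$ for a law, $\mathrm{KL}$ for relative entropy, and $\mathcal W_2$ for the quadratic Wasserstein distance.

Constants $c,C>0$ depend only on $M$ and $\gamma$, locally uniformly in $\gamma\in(0,1)$. The notation $\tilde O$ also hides logarithms. We assume $n\ge C$. The upper bounds extend to smaller $n$ by appending coordinates of pure noise.

**Background.** Let $\mathcal M_1,\dots,\mathcal M_M$, with $M\geq2$, be a known Borel partition of $\mathbb R^n$ (empty regions are allowed). Put $\sigma(x)=j$ on $\mathcal M_j$. The SLDS is
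$$x_{t+1}=A^\circ_{s_t}x_t+B_{s_t}u_t+w_t,\qquad s_t=\sigma(x_t),\qquad w_t\sim\mathcal N(0,I_n)\text{ i.i.d.}\tag{1}$$
A policy $u_t=\pi x_t$ gives the closed loop
$$x_{t+1}=A_{s_t}x_t+w_t,\qquad A_j=A_j^\circ+B_j\pi .\tag{2}$$
Put $a=\sqrt\gamma$. We assume that $A=(A_1,\dots,A_M)$ lies in the convex set $\mathcal A_\gamma=\{A:\max_j\|A_j\|\le a\}$. Unstable modes inside a fixed ball, which [10] permits, are treated in Section 3.1.

The transition kernel $P_A$ of (2) satisfies $P_A\|\cdot\|^2\le\gamma\|\cdot\|^2+n$ and $P_A(x,\cdot)\ge2^{-n/2}e^{-\|x\|^2}\mathcal N(0,I_n/2)$. By Harris' theorem [7], it has a unique invariant law $\nu_A$, and
$$\|P_A^t(x,\cdot)-\nu_A\|_{tv}\le e^{Cn}(1+\|x\|^2)\exp(-te^{-Cn}).\tag{3}$$
Given a known Borel reward $r$ with values in $[0,1]$, we want to learn $\rho(A)=\nu_A(r)$. Define
$$D=\frac{\log M}{\log(1/\gamma)},\qquad \kappa=n^{\max(1,D/2)}\log^2n .$$

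We make three contributions.

1. The map $A\mapsto\nu_A$ is $C\kappa$-Lipschitz for every partition (Section 2).
2. Least squares learns $\rho(A)$ from $\tilde O(\kappa^2/\epsilon^2+n^4)$ well-excited transitions per mode. Polynomial guarantees also follow for single trajectories, for optimal control, and for simulator access without an excitation assumption (Section 3).
3. The term $\kappa^2/\epsilon^2$ is necessary up to a factor $n^{o(1)}$ (Section 4).

## 2 Sensitivity of the Invariant Distribution of an SLDS

Consider first a linear system whose modes are fixed in advance. Its state is Gaussian. Changing the modes used more than $l$ steps ago moves the covariance by $O(\sqrt n\gamma^l)$ in Frobenius norm. The state therefore remembers only its last $k$ modes, where $n\gamma^{2k}\approx1$, and there are $M^k\approx n^{D/2}$ such histories.

We show that state-dependent switching, however irregular, does not enlarge this count. The chain can be split as in [2, 13], with one regeneration measure for each history. Decompositions with several small sets appear, without such a count, in [8]. The Markov chain tree theorem [5] then takes the place of a mixing argument.

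For a tuple $\Delta$ of matrices, let $\|\Delta\|_\sigma=\sup_x\|\Delta_{\sigma(x)}x\|/\sqrt{1+\|x\|^2/n}$. This seminorm tests each matrix only on its own region.

**Theorem 1.** *For every Borel partition and all $A,A'\in\mathcal A_\gamma$,*
$$\|\nu_A-\nu_{A'}\|_{tv}\le C\kappa\,\big(\|A-A'\|_F\wedge\|A-A'\|_\sigma\big).$$

We prepare the proof with a truncation. Add one more mode, with zero matrix, which is used whenever $\|x\|>\bar\varrho$. The resulting chain has bounded drift, so it has a unique invariant law $\bar\nu_A$ for every $A$.

For $A\in\mathcal A_\gamma$, we have $\bar\nu_A(\|\cdot\|^2)\le n/(1-\gamma)$ and $\|\bar\nu_A-\bar\nu_AP_A^t\|_{tv}\le2t\,\bar\nu_A(\|x\|>\bar\varrho)$. Together with (3), this gives $\bar\nu_A\to\nu_A$ in total variation as $\bar\varrho\to\infty$.

We will prove that, for all large $\bar\varrho$, the function $\bar\rho(A)=\bar\nu_A(r)$ is $C^2$ near $\mathcal A_\gamma$ and satisfies, on $\mathcal A_\gamma$,
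$$|\langle\nabla\bar\rho,\Delta\rangle|\le C\kappa\,(\|\Delta\|_F\wedge\|\Delta\|_\sigma),\qquad\|\nabla^2\bar\rho\|_*\le C\kappa(\kappa+n^2).\tag{4}$$
Theorem 1 follows by integrating the first bound along a segment and letting $\bar\varrho\to\infty$. The second bound is used in Section 3.

Fix $A\in\mathcal A_\gamma$, and write $P$ for its truncated kernel. Let $k$ and $T$ be the smallest integers with $n\gamma^{2k}\le1$ and $a^{T-1}\le n^{-2}$. Then $k<T\le C\log n$.

A *type* is a word $v\in\{1,\dots,M\}^k$. There are $S=M^k\le Mn^{D/2}$ types. Let $l(v,v')$ be the length of the longest common suffix of two types. Let $g_v$ be the Gaussian law of $x_k$ when $x_0\sim\mathcal N(0,I_n)$ and the modes $v_1,\dots,v_k$ are imposed in that order. The following claim is proved in the Appendix.

**Claim 1.** *There are probability measures $\hat\nu_v\le2g_vP^T$ supported in $\mathcal B_n$, and Borel functions $p_v\ge0$ with $\sum_vp_v\ge\frac12$ on $\mathcal B_n$, with the following property. For a constant $C_1$, put*
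$$\beta(v,v')=e^{-C_1(1+n\gamma^{2l(v,v')})},\qquad q_{v'}=\frac14\sum_vp_v\,\beta(v,v')\Big(\chi_{\{v=v'\}}+\frac1S\Big).$$
*Then $\sum_vq_v(x)\hat\nu_v\le\frac12P^{2T}(x,\cdot)$ for every $x$.*

**Proof of Theorem 1.** It remains to prove (4).

*Step 1: reduction to a finite chain.* Keep $q_v$ and $\hat\nu_v$ fixed. For $A'$ near $A$, let $\mathbf P_{A'}$ be the truncated $2T$-step kernel, and define the residual kernel
$$R_{A'}(x,\cdot)=\mathbf P_{A'}(x,\cdot)-\sum_vq_v(x)\hat\nu_v .$$
It is nonnegative at $A'=A$, and may be signed elsewhere.

Put $q=\sum_vq_v$. On $\mathcal B_n$ we have $q\ge\beta_0:=e^{-2C_1}/8$. For $U(x)=1+\|x\|^2/n^2$,
$$R_AU(x)\le1-q(x)+\gamma^{2T}\frac{\|x\|^2}{n^2}+\frac1{(1-\gamma)n}\le\Big(1-\frac{\beta_0}2\Big)U(x).\tag{5}$$
The last step uses $q\geq\beta_0$ inside $\mathcal B_n$ and $U\ge2$ outside it.

By the truncation, $A'\mapsto R_{A'}$ is a $C^2$ family of operators on the space of functions with norm $\sup|f|/U$. By (5), the series $(I-R_{A'})^{-1}=\sum_mR_{A'}^m$ converges near $A$ and can be differentiated twice term by term.

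Set $Q_{vv'}=\hat\nu_v(I-R_{A'})^{-1}q_{v'}$. The rows of $Q$ sum to one, since $q=(I-R_{A'})1$. Its entries are positive at $A$, and hence near $A$. Invariance of $\bar\nu_{A'}$ gives
$$\bar\nu_{A'}=\sum_v\alpha_v\,\hat\nu_v(I-R_{A'})^{-1},\qquad\alpha_v=\bar\nu_{A'}(q_v),$$
and therefore $\alpha=\alpha Q$.

The tree theorem states that $\alpha_v$ is proportional to $W_v$, the sum, over spanning trees directed towards $v$, of the product of the entries of $Q$ on their edges. Thus
$$\bar\rho(A')=\frac{Z_r(A')}{Z_1(A')},\qquad Z_f=\sum_vW_v\;\hat\nu_v(I-R_{A'})^{-1}f.\tag{6}$$

*Step 2: excursions.* For each type $v$, run an independent copy of the chain $P$ from $y_0\sim\hat\nu_v$. Divide it into blocks of $2T$ steps, with block $b$ going from $y_b$ to $y_{b+1}$. Before block $b$, toss a fair coin $\eta_b\in\{0,1\}$.

- If $\eta_b=1$, continue after the block.
- If $\eta_b=0$, stop after the block with label $v'$ with probability $2q_{v'}(y_b)\frac{d\hat\nu_{v'}}{dP^{2T}(y_b,\cdot)}(y_{b+1})$, and otherwise continue.

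These probabilities sum to at most one by Claim 1. Given $y_b$, the excursion stops with label $v'$ with probability $q_{v'}(y_b)$, and continues according to $R_A$.

Let $\tau_v$ be the index of the last block and $J_v$ the label. Then $\mathbb P(J_v=v')=Q_{vv'}$, and (5) gives $\mathbb P(\tau_v\ge m)\le2(1-\beta_0/2)^m$.

Let $\mathcal T_v$ be the event that the edges $v'\to J_{v'}$, for $v'\ne v$, form a tree directed towards $v$. This event is independent of excursion $v$, so
$$Z_f(A)=\mathbb E\,\Phi_f,\qquad\Phi_f=\sum_v\chi_{\mathcal T_v}\sum_{b\le\tau_v}f(y_b^v).$$
Moreover, $0\le\Phi_r\le\Phi_1$ and $\|\Phi_1\|_{L^2}\le CS$.

*Step 3: a lower bound on $Z_1(A)$.* Each $\hat\nu_v$ is supported in $\mathcal B_n$, so some type $\varphi(v)$ satisfies $\hat\nu_v(p_{\varphi(v)})\ge1/(2S)$. Hence
$$Q_{vv'}\ge\hat\nu_v(q_{v'})\ge\frac{\beta(\varphi(v),v')}{8S^2}.\tag{7}$$

Start from the directed graph with edges $v\to\varphi(v)$, and process $l=k-1,\dots,0$ in turn. While two different cycles contain types $v$ and $v'$ with $l(v,v')\ge l$, redirect the cycle edge entering $v$ so that it enters $v'$.

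Each redirection destroys one cycle and creates none. In particular, all edges on the remaining cycles are original edges. At the start of stage $l$, different cycles have no suffix of length $l+1$ in common, so there are at most $M^{l+1}$ cycles. Stage $l$ therefore redirects at most $M^{l+1}$ edges.

At the end we obtain a map $\psi$ with exactly one cycle, so $\Phi_1\ge1$ on the event $\{J=\psi\}$. By (7),
$$-\log Z_1(A)\le S\big(\log(8S^2)+2C_1\big)+C_1\sum_{l<k}M^{l+1}n\gamma^{2l}.$$
The sequence $M^ln\gamma^{2l}$ is geometric. It equals $n$ at $l=0$ and is at most $S$ at $l=k$. Consequently,
$$Z_1(A)\ge e^{-K},\qquad K:=Cn^{\max(1,D/2)}\log n\ \ge\ S+n.\tag{8}$$

*Step 4: derivatives.* We use likelihood-ratio differentiation, as in [6]. The score of block $b$ is the tuple
$$\zeta_b=\Big(\sum_{t\in b:\,s_t=j}w_tx_t^{\top}\Big)_{j\le M}.$$
Let $\mathcal I_b$ be the quadratic form $\Delta\mapsto\sum_{t\in b}\|\Delta_{s_t}x_t\|^2$, where $\Delta$ is zero on the added mode. The first and second derivatives of $\mathbf P_{A'}$ at $A$ weight a block by $\zeta_b$ and by $\zeta_b\otimes\zeta_b-\mathcal I_b$, respectively.

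These are also the derivatives of $R_{A'}$. A block has $\eta_b=1$ with probability $\frac12$, and it then always continues. So differentiating $R_{A'}$ weights a continuing block by $\xi_b:=2\eta_b\zeta_b$, and differentiating it twice weights the block by $2\eta_b(\zeta_b\otimes\zeta_b-\mathcal I_b)$.

With sums over all blocks of all excursions, put
$$\Xi=\sum_b\xi_b,\qquad\mathcal H=\sum_{b\ne b'}\xi_b\otimes\xi_{b'}+\sum_b2\eta_b(\zeta_b\otimes\zeta_b-\mathcal I_b).$$
Differentiating a term $\hat\nu_vR_{A'}^mf$ inserts the corresponding sums over the first $m$ blocks of excursion $v$. These partial sums are martingales, and $\tau_v$ has geometric tails, so optional stopping extends them to the whole excursion. In the terms of $Q_{vv'}$, block $m$ is the last one, and it contributes zero because $\eta_m=0$. The product rule in (6) now gives
$$\nabla Z_f=\mathbb E[\Phi_f\,\Xi],\qquad\nabla^2Z_f=\mathbb E[\Phi_f\,\mathcal H].$$

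Let $\mathbb E^*$ be expectation under the probability measure with density $\Phi_1/Z_1(A)$. Claim 3 in the Appendix deduces from (8) that
$$\mathbb E^*|\langle\Xi,\Delta\rangle|\le C\kappa\,(\|\Delta\|_F\wedge\|\Delta\|_\sigma),\qquad\mathbb E^*\|\mathcal H\|_*\le C\kappa(\kappa+n^2).\tag{9}$$
Differentiating $Z_r=\bar\rho Z_1$ gives
$$Z_1\nabla\bar\rho=\mathbb E[(\Phi_r-\bar\rho\Phi_1)\Xi],$$
$$Z_1\nabla^2\bar\rho=\mathbb E[(\Phi_r-\bar\rho\Phi_1)\mathcal H]-\nabla\bar\rho\otimes\nabla Z_1-\nabla Z_1\otimes\nabla\bar\rho .$$
Here $|\Phi_r-\bar\rho\Phi_1|\le\Phi_1$, and (9) gives $\|\nabla Z_1\|_F\le C\kappa Z_1$. Both bounds in (4) follow from (9). ∎

## 3 Non-Asymptotic Analysis of Learning the Expected Reward from a Fitted Model

Suppose that for each mode $j$ we observe transitions $(x,A_jx+w)$ from a list of states fixed in advance. Let $\Lambda_j=\sum xx^\top$ be their Gram matrix, and let $\hat A$ be the least-squares estimate. The condition $\Lambda_j\asymp NI_n$ corresponds to $N$ transitions from well-spread states of the typical norm $\sqrt n$.

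**Theorem 2.** *Let $A\in\mathcal A_\gamma$ and $\epsilon,\delta\in(0,1)$. Suppose that $\Lambda_j\succeq NI_n$ for every $j$, where*
$$N\ge C\Big(\frac{n^{\max(2,D)}\,\log^4n\,\log(2/\delta)}{\epsilon^2}+n^4\Big).$$
*Then, with probability at least $1-\delta$, we have $\max_j\|\hat A_j\|<1$ and $|\rho(\hat A)-\rho(A)|\le\epsilon$.*

Theorem 1 alone would lose a factor $n^2$, because $\|\hat A-A\|_F$ is of order $n/\sqrt N$. The Hessian bound in (4) removes this factor from the leading term.

**Proof.** Put $\sqrt{\gamma_+}=a+(1-a)/(2n)$. Replacing $\gamma$ by $\gamma_+$ changes $D$ by $O(1/n)$. Hence (4) and Theorem 1 hold on $\mathcal A_{\gamma_+}$ with the same $\kappa$ and a larger $C$.

The error $\hat A-A$ is a centered Gaussian vector with covariance $\mathcal C\preceq I/N$. Write $\hat A=A(1)$, where $A(\theta)$ is a Brownian motion started at $A$ with covariance $\theta\mathcal C$. By Lévy's inequality and Gaussian concentration, with probability at least $1-\delta/2$,
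$$\sup_{\theta\le1}\|A(\theta)-A\|_F\le\frac{n\sqrt M+\sqrt{2\log(4/\delta)}}{\sqrt N}<\frac{1-a}{2n}.$$
On this event the path stays in $\mathcal A_{\gamma_+}$.

Apply Itô's formula to $\bar\rho(A(\theta))$, stopped on leaving $\mathcal A_{\gamma_+}$. By (4), the martingale part has quadratic variation at most $C\kappa^2/N$. The drift $\frac12\operatorname{tr}(\mathcal C\nabla^2\bar\rho)$ is at most $C\kappa(\kappa+n^2)/N$ in absolute value. So, with probability at least $1-\delta$, we have $\hat A\in\mathcal A_{\gamma_+}$ and
$$|\bar\rho(\hat A)-\bar\rho(A)|\le C\kappa\sqrt{\frac{\log(4/\delta)}N}+\frac{C\kappa(\kappa+n^2)}N\le\epsilon .$$
The last step uses $2\kappa n^2/\epsilon\le\kappa^2/\epsilon^2+n^4$. Let $\bar\varrho\to\infty$ and apply Fatou's lemma. ∎

The leading term is optimal, as we prove in Section 4.

**Theorem 3.** *Fix $M\ge2$ and $\gamma\in(0,1)$. Let the reward be the indicator of the first region, and let $\epsilon\le c/\log n$. In each setting below there is a partition for which every estimator that is $\epsilon$-accurate with probability $2/3$ throughout $\mathcal A_\gamma$ obeys the stated bound. The states may be chosen adaptively.*

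1. *If $\Lambda_j\preceq NI_n$ for all $j$, then $N\ge n^{\max(2,D)-o(1)}/\epsilon^2$.*
2. *If the data are $N$ transitions from states with $\mathbb E\|x\|^2\le Cn$, then $N\ge n^{D-o(1)}/\epsilon^2$.*

*Moreover, the exponent $\max(1,D/2)$ in Theorem 1 cannot be lowered.*

For $\Lambda_j=NI_n$, the minimax sample complexity is therefore
$$n^{\max(2,D)+o(1)}/\epsilon^2$$
for all $\epsilon\le1/n$. When $D\ge4$, this holds for all $\epsilon\le c/\log n$.

### 3.1 Discussion: Single Trajectories, Optimal Control and Unbounded Rewards

Theorem 1 is deterministic, so it applies to any estimator and to all policies at once. Drive (1) by any adapted input, and let $r(x,u)\in[0,1]$. Write $\Theta_j=[A_j^\circ\ B_j]$, and assume $\|\Theta_j\|\le\Gamma$. With $z_t=(x_t,u_t)$, define
$$\Lambda_j=I+\sum_{t:s_t=j}z_tz_t^\top,\qquad\hat\Theta_j=\Big(\sum_{t:s_t=j}x_{t+1}z_t^\top\Big)\Lambda_j^{-1},$$
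$$\omega^2=2n(1+\Gamma^2)\sum_j\frac{\log\det\Lambda_j+2\log(Mn/\delta)+\Gamma^2}{\lambda_{\min}(\Lambda_j)} .$$
Among policies with $\|\pi\|\le\Gamma$, let $\Pi$ contain those whose true closed loop lies in $\mathcal A_\gamma$. Let $\hat\Pi$ contain those whose fitted closed-loop matrices have norm at most $a+(1-a)/(4n)$. Write $\rho(\pi)$ and $\hat\rho(\pi)$ for the true and fitted steady-state rewards.

**Corollary 1.** *With probability at least $1-\delta$, the following holds whenever $\omega\le(1-a)/(4n)$. We have $\Pi\subseteq\hat\Pi$, every policy in $\hat\Pi$ is norm-stable, and*
$$\sup_{\pi\in\hat\Pi}|\hat\rho(\pi)-\rho(\pi)|\le C\kappa\omega .$$
*In particular, a policy that optimizes $\hat\rho$ over $\hat\Pi$ to within $\omega$ is at most $C\kappa\omega$ worse than every policy in $\Pi$.*

**Proof.** By [1, Theorem 2] and a union bound, with probability $1-\delta$ and at all times, each row of $\hat\Theta_j-\Theta_j$ has $\Lambda_j$-norm at most $\sqrt{\log\det\Lambda_j+2\log(Mn/\delta)}+\Gamma$. The true and fitted closed loops of any policy with $\|\pi\|\le\Gamma$ then differ by at most $\omega$ in Frobenius norm. So $\Pi\subseteq\hat\Pi$, and both closed loops of any $\pi\in\hat\Pi$ lie in $\mathcal A_{\gamma_+}$. Apply Theorem 1. ∎

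A thin region may not allow excitation in every direction. With a simulator, this causes no difficulty.

**Corollary 2.** *Suppose that transitions of (2) can be sampled from chosen states. For every Borel partition, $Cn^3\kappa^2(n+\log(1/\delta))/\epsilon^2$ transitions suffice to learn $\nu_A$ to within $\epsilon$ in total variation, with probability $1-\delta$.*

**Proof.** We use a barycentric spanner [3]. In the bounded set $\{x/\sqrt{1+\|x\|^2/n}:x\in\mathcal M_j\}$, choose a basis of its span whose determinant is at least half the supremum. By Cramer's rule, every point of the set has coefficients of size at most $2$ in this basis.

Sample $N'$ transitions from each of the at most $Mn$ corresponding states. With probability $1-\delta$, all sample means are accurate to $\eta=C\sqrt{(n+\log(1/\delta))/N'}$. Any $\hat A\in\mathcal A_\gamma$ that fits them to within $\eta$ has $\|\hat A-A\|_\sigma\le4n\eta$. Apply Theorem 1. ∎

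**The reward of [10].** Let $r(x)=\sqrt{x^\top\hat Px}$ with $0\preceq\hat P\preceq I_n$. In steady state, $\|x_t\|\le\sum_{l\ge0}a^l\|w_{t-1-l}\|$. Clipping $r$ at $C\sqrt{n+\log(1/\epsilon)}$ therefore changes $\rho$ by at most $\epsilon/4$ on $\mathcal A_{\gamma_+}$. Theorem 2 then gives sample complexity $\tilde O(n^{1+\max(2,D)}/\epsilon^2+n^4)$. Section 4 shows that this leading term is also optimal.

**Unstable bounded regions.** Suppose that modes whose regions lie in $\mathcal B_\varrho$ only have norm at most $\Gamma$, with $\varrho$ and $\Gamma$ fixed. The ball is entered with probability at most $(e\varrho^2/n)^{n/2}$ per step. Set these modes to zero, couple the two chains for $e^{2Cn}$ steps, and apply (3). For large $n$, the two invariant laws differ by at most $n^{-n/3}$. Such modes can therefore be ignored when $\epsilon\ge e^{-n}$.

## 4 Case Studies

Both examples store recent modes in the covariance of the state, and use the regions to read them back. In this section the modes are labeled $0,\dots,M-1$, and $r=\chi_{\mathcal M_0}$.

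Fix a window length $k$ and a rule $\mathsf f:\{0,\dots,M-1\}^k\times\{0,1\}\to\{0,\dots,M-1\}$. The state contains blocks $x^{(i,j)}\in\mathbb R^m$ for $0\le i\le k$ and $0\le j<M$, where $m=\lfloor n/(2M(k+1))\rfloor$. It also contains two blocks $z,y\in\mathbb R^d$, where $d\le n/8$. Before the noise is added, mode $s$ acts by
$$x^{(1,j)}\leftarrow a\chi_{\{j=s\}}x^{(0,j)},\qquad x^{(i,j)}\leftarrow ax^{(i-1,j)}\ \ (i\ge2),\qquad y\leftarrow\vartheta_sz,$$
and sends all other coordinates to zero. For $0\le\vartheta_s\le a$, we have $A\in\mathcal A_\gamma$. Define the regions by
$$\sigma(x)=\mathsf f\big(\hat s_k,\dots,\hat s_1;\ \chi_{\{\|y\|>h\}}\big),\qquad\hat s_i=\arg\max_j\|x^{(i,j)}\|,$$
with ties broken by index.

For $t>k$ and $i\geq1$,
$$x_t^{(i,j)}=\sum_{l<i}a^lw_{t-1-l}^{(i-l,j)}+a^i\chi_{\{s_{t-i}=j\}}w_{t-1-i}^{(0,j)} .$$
This is one of two Gaussian vectors determined by the noise alone. Their coordinate variances differ by $\gamma^i$. If the squared norms of all $2Mk$ such vectors are within $m\gamma^k/3$ of their means, then $\hat s_i=s_{t-i}$ for every $i$. So a reading error has probability at most
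$$e_n=4Mk\exp(-cm\gamma^{2k})$$
at each step.

The regions do not depend on $z$. Thus, until the first reading error, the modes agree with a finite Markov chain on windows. This chain applies $\mathsf f$ to its last $k$ letters and to a fresh coin of bias $p_{s_{t-1}}$, where
$$p_s=\mathbb P\big(\sqrt{1+\vartheta_s^2}\,\|g\|>h\big),\qquad g\sim\mathcal N(0,I_d).$$
Suppose that, from every window and for every $L$, its expected number of zeros in $L$ steps is within $\tau_0$ of $\phi L$. Starting the SLDS from $\nu_A$, we obtain
$$|\rho(A)-\phi|\le\tau_0/L+Le_n\qquad\text{for every }L.\tag{10}$$

**Case study 1: two cycles.** Use only modes $0$ and $1$, and read any other letter as $0$. Take $k=3$, $d=1$ and $h^2=c_2n$. The rule outputs the oldest letter of the window, except that it outputs the opposite letter in two situations:

- the window is $000$ or $111$;
- the window is $001$ or $110$, and the coin shows $1$.

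The finite chain follows the cycle $001001\ldots$ or the cycle $011011\ldots$. It leaves them with probabilities $p_1$ and $p_0$ per period, respectively. Take $\vartheta_0=a/2$ and $\vartheta_1=a/2+\lambda/n$, for $\lambda\in[0,1]$. Then $e^{-c_2n}\le p_0\le p_1\le e^{-cn}$, and
$$\phi=\frac{2p_0+p_1}{3(p_0+p_1)}+o(1),\qquad\tau_0\le Ce^{c_2n}.$$
For small $c_2$, (10) gives $\rho=\phi+o(1)$.

The ratio $p_1/p_0$ equals $1$ at $\lambda=0$. It is at least $e^c$ at $\lambda=1$, because $e^{u^2/2}\mathbb P(|g|>u)$ decreases in $u$. We obtain a segment $A^\lambda$ in $\mathcal A_\gamma$ with
$$\|A^1-A^0\|_F=1/n,\qquad|\rho(A^1)-\rho(A^0)|\ge c.\tag{11}$$

This example also shows that time averages need exponentially many samples. At $\lambda=0$ we have $\rho=\frac12+o(1)$. With high probability, the trajectory stays on one cycle for $e^{cn}$ steps, and its time average stays near $\frac13$ or $\frac23$. Each cycle nevertheless uses both modes, so the same trajectory supplies data for both matrices.

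**Case study 2: a counter.** Let $\ell$ be the largest integer for which $k=\ell^2+2\ell+2$ satisfies $n\gamma^{2k}\ge\log^3n$. Then $e_n\le e^{-c\log^2n}$, and
$$S_0:=M^{\ell^2-2}=n^{D/2-o(1)}.$$

A *frame* is a word $0^{\ell+1}1\,d_11\,d_21\cdots d_\ell1$ of length $k$, in which each $d_i$ consists of $\ell$ free letters. In order, the free letters hold a direction, a flag, and the base-$M$ digits of a counter in $\{0,\dots,S_0-1\}$, least significant first.

A window is *legal* if it is a cyclic rotation of a frame. A legal window has exactly one cyclic run of $\ell+1$ zeros, and this run identifies the frame position of its oldest letter. The rule outputs a new value for that position:

- Fixed letters are copied.
- The direction is set to the coin, with $1$ meaning up and any other letter meaning down.
- The flag is set to $1$ if that move would take the counter out of range, and to $0$ otherwise.
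- If the flag is nonzero, the digits are copied. Otherwise they are updated by adding or subtracting one with carry.

The window determines the carry. A carry is pending exactly when all the lower digits, which have already been rewritten, equal $0$ (going up) or $M-1$ (going down).

For illegal windows, fix one frame. Output the letter that extends the longest prefix of this frame with which the window ends. The window becomes legal within $k$ steps and then stays legal.

Take $\vartheta_s=\vartheta$ for all $s$, so that the coin has a single bias $p$. After at most $2k$ steps, the counter performs a random walk with one move per frame. For $p\ge\frac12$, two walks driven by the same coins meet within $O(S_0^2)$ moves on average. Hence $\tau_0\le CkS_0^2$, and (10) gives $\rho=\phi+O(1/n)$.

Put $\theta=\log(p/(1-p))$. The stationary probability of counter value $i$ is proportional to $e^{\theta i}$. So the digit of weight $M^l$ is zero with probability $\big(\sum_{j<M}e^{\theta jM^l}\big)^{-1}$.

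Now increase $\theta$ from $0$ to $1/S_0$. The probability of a zero decreases for the direction and for every digit. For the top digit it decreases by a constant. For the flag it changes by $O(1/S_0)$. Thus $\phi$ decreases by at least $c/k$.

Finally, take $d=\lfloor n/8\rfloor$, and choose $h\asymp\sqrt n$ so that $p=\frac12$ at $\vartheta=a/2$. The density of $\|g\|$ is bounded below within unit distance of its median. So $\theta$ reaches $1/S_0$ after $\vartheta$ increases by at most $C/(S_0\sqrt n)$. This gives a segment with
$$\|A^1-A^0\|_F\le\frac C{S_0},\qquad\max_j\|A_j^1-A_j^0\|\le\frac C{S_0\sqrt n},\qquad|\rho(A^1)-\rho(A^0)|\ge\frac c{\log n}.\tag{12}$$

**Proof of Theorem 3.** Sharpness of Theorem 1 follows from (11) and (12).

For the sample bounds, cut either segment into $L=\lfloor|\rho(A^1)-\rho(A^0)|/(3\epsilon)\rfloor$ equal pieces. The rewards at the two ends of some piece differ by at least $3\epsilon$. A successful estimator distinguishes these two systems. By Pinsker's inequality, the relative entropy between their data laws is at least $2/9$.

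With $\Delta=(A^1-A^0)/L$, this relative entropy equals $\frac12\mathbb E\sum\|\Delta_jx\|^2$, summed over the observed transitions. In setting 1, it is at most $\frac12N\|\Delta\|_F^2$, and we use (11) if $D\le2$ and (12) otherwise. In setting 2, it is at most $CNn\max_j\|\Delta_j\|^2$, and we use (12). Since $L\ge c/(\epsilon\log n)$, both bounds follow. ∎

For the reward of [10], use two spare blocks $z',y'$ of dimension $\lfloor n/8\rfloor$, and let $y'\leftarrow a\chi_{\{s=0\}}z'$. The steady-state mean of $\|y'\|$ is an affine function of $\nu_A(\mathcal M_0)$ with slope of order $\sqrt n$. Both lower bounds therefore gain a factor $n$ for $r(x)=\|y'\|$.

## 5 Conclusion

The expected reward of a norm-stable SLDS with arbitrary known regions can be learned from polynomially many transitions, even when the system mixes exponentially slowly. The same fitted model yields a near-optimal norm-stable linear policy. The optimal exponent $\max(2,D)$ reflects two effects: transitions of probability $e^{-cn}$, and the $n^{D/2}$ mode histories that the state can remember.

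Two questions remain open. When $D<4$ and $\epsilon>1/n$, the additive term $n^4$ can dominate, and we have no matching lower bound for it. Our results also concern samples only, and do not bound the cost of computing the reward of the fitted model.

## Appendix

We work with the truncated chain, which has $M+1$ modes, and use the notation of Section 2.

Let $x_0$ be Gaussian with covariance between $I_n$ and $I_n/(1-\gamma)$. For a word $\mathbf s=(s_0,\dots,s_{T-1})$, let $G_{\mathbf s}$ be the Gaussian law of $(x_0,\dots,x_T)$ when these modes are imposed. Its marginal covariances $\Sigma_t$ obey the same two bounds. The true law given $\mathbf s$ is $G_{\mathbf s}$ conditioned on an event, so all relative entropies below are finite.

The next claim says that observing the modes reveals only a bounded amount of information, both about the current state and about the initial state.

**Claim 2.** *Let $H=2\log(M+1)/(1-a)^2$. For every $t<T$,*
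$$F_t:=\mathbb E\,\mathrm{KL}\big(\mathcal L(x_t\mid s_{0:t})\,\|\,G_{\mathbf s}(x_t)\big)\le H,$$
$$F_t':=\mathbb E\,\mathrm{KL}\big(\mathcal L(x_t\mid\mathbf s,x_T)\,\|\,G_{\mathbf s}(x_t\mid x_T)\big)\le H .$$

**Proof.** Let $(X,Y)$ have a Gaussian law $G$ with $\operatorname{Cov}(X\mid Y)\succeq(1-\gamma)\operatorname{Cov}(X)$. Equivalently, all canonical correlations are at most $a$, which is a symmetric condition. Nelson's hypercontractivity theorem [20] states that $\mathbb Ef(X)g(Y)\le\|f\|_{1+a}\|g\|_{1+a}$.

Given another law $\mu$, take $f^{1+a}$ and $g^{1+a}$ to be its marginal densities relative to $G$. The variational formula for entropy gives, as in [4],
$$\mathrm{KL}(\mu_X\|G_X)+\mathrm{KL}(\mu_Y\|G_Y)\le(1+a)\mathrm{KL}(\mu\|G).$$
By the chain rule,
$$\mathrm{KL}(\mu_X\|G_X)\le a\,\mathrm{KL}(\mu_Y\|G_Y)+(1+a)\,\mathbb E_\mu\mathrm{KL}(\mu_{X|Y}\|G_{X|Y}).\tag{13}$$

The pair $(x_t,x_{t+1})$ satisfies the hypothesis under $G_{\mathbf s}$, because
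$$\operatorname{Cov}(x_t\mid x_{t+1})^{-1}=\Sigma_t^{-1}+A_{s_t}^\top A_{s_t}\preceq\Sigma_t^{-1}/(1-\gamma).$$
For $t\le T-2$, it still does after conditioning on $x_T$. Indeed, this conditioning leaves $\operatorname{Cov}(x_t\mid x_{t+1})$ unchanged and can only decrease $\operatorname{Cov}(x_t)$.

*Forward bound.* Given $s_{0:t}$, the true transition from $x_t$ to $x_{t+1}$ is the same as under $G_{\mathbf s}$. So (13), with $X=x_{t+1}$ and $Y=x_t$, has no last term. Conditioning further on $s_{t+1}$ increases the expected relative entropy by a mutual information, which is at most $\log(M+1)$. Hence
$$F_0\le\log(M+1),\qquad F_{t+1}\le aF_t+\log(M+1),$$
and $F_t\le\log(M+1)/(1-a)$.

*Backward bound.* By the Markov property, $\mathcal L(x_t\mid x_{t+1},\mathbf s,x_T)=\mathcal L(x_t\mid x_{t+1},s_{0:t})$. By the chain rule, its expected relative entropy from $G_{\mathbf s}(x_t\mid x_{t+1})$ is at most that of the pair $(x_t,x_{t+1})$ given $s_{0:t}$. The latter equals $F_t$.

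This gives $F'_{T-1}\le F_{T-1}$. Applying (13) conditionally on $(\mathbf s,x_T)$ gives $F_t'\le aF_{t+1}'+(1+a)F_t$ for $t\le T-2$. Therefore $F_t'\le H$. ∎

### Proof of Claim 1

The first $T$ steps bring the law of the state close to a Gaussian $g_v$ in relative entropy. The next $T$ steps turn this closeness into a minorization.

*The first $T$ steps.* Start from $x\in\mathcal B_n$. Then $x_1$ is Gaussian with covariance $I_n$, so Claim 2 applies from time $1$.

For $\mathbf s=(s_1,\dots,s_{T-1})$, let $\mathcal N(m_{\mathbf s},\Sigma_{\mathbf s})$ be the law of $x_{T-1}$ when these modes are imposed. Note that $\|m_{\mathbf s}\|\le1$. Call $\mathbf s$ *good* if it avoids the added mode and
$$\mathrm{KL}\big(\mathcal L(x_{T-1}\mid\mathbf s)\,\|\,\mathcal N(m_{\mathbf s},\Sigma_{\mathbf s})\big)\le4H .$$
This inequality fails with probability at most $\frac14$. The added mode occurs with probability at most $CTn^2/\bar\varrho^2$, which is below $\frac14$ for large $\bar\varrho$, uniformly in $A$.

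Let $p_v(x)$ be the probability that $\mathbf s$ is good and ends in $v$. Set $p_v=0$ outside $\mathcal B_n$. Then $\sum_vp_v\ge\frac12$ on $\mathcal B_n$.

Let $\mathbf s$ be good and end in $v$, and put $\mu_{\mathbf s}=\mathcal L(x_T\mid\mathbf s)$. We show that for every type $v'$, with $l=l(v,v')$,
$$\mathrm{KL}(g_{v'}\|\mu_{\mathbf s})\le C(1+n\gamma^{2l}).\tag{14}$$

Talagrand's inequality [18] states that $\mathcal W_2^2(\mu,\mathcal N(m,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\mu\|\mathcal N(m,\Sigma))$. It places $\mathcal L(x_{T-1}\mid\mathbf s)$ within $\mathcal W_2$-distance $C$ of $\mathcal N(0,\Sigma_{\mathbf s})$.

Let $\Sigma'$ be the covariance one step before the end in the definition of $g_{v'}$. If $l\ge1$, then $\Sigma_{\mathbf s}$ and $\Sigma'$ share their last $l-1$ updates, so $\|\Sigma_{\mathbf s}-\Sigma'\|\le\gamma^{l-1}/(1-\gamma)$. Both matrices dominate $I_n$. Hence
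$$\mathcal W_2\big(\mathcal N(0,\Sigma_{\mathbf s}),\mathcal N(0,\Sigma')\big)\le\|\Sigma_{\mathbf s}^{1/2}-\Sigma'^{1/2}\|_F\le C\sqrt n\gamma^l .$$
The last step applies the same contraction to both laws and then adds noise. Just before the noise is added, their distance is therefore at most $C(1+\sqrt n\gamma^l)$. This also holds for $l=0$, because both laws have second moment at most $Cn$.

Finally, joint convexity of relative entropy gives
$$\mathrm{KL}\big(\alpha*\mathcal N(0,I_n)\,\|\,\alpha'*\mathcal N(0,I_n)\big)\le\tfrac12\mathcal W_2^2(\alpha,\alpha').$$
This proves (14).

*The next $T$ steps.* Now start from $x_0\sim g_v$, and let $\mathbf s=(s_0,\dots,s_{T-1})$. Let $\mathcal G$ be the event that $\|x_T\|\le n$ and
$$\mathrm{KL}\big(\mathcal L(x_0\mid\mathbf s,x_T)\,\|\,G_{\mathbf s}(x_0\mid x_T)\big)\le4H .$$
This event is determined by $(\mathbf s,x_T)$. Claim 2 and the bound $\mathbb E\|x_T\|^2\le n/(1-\gamma)$ give $\mathbb P(\mathcal G)\ge\frac12$. Define $\hat\nu_v=\mathcal L(x_T\mid\mathcal G)$. It is supported in $\mathcal B_n$, and $\hat\nu_v\le2g_vP^T$.

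Under $G_{\mathbf s}$, the cross-covariance of $x_0$ and $x_T$ has norm at most $Ca^T\le C/n^2$. On $\mathcal G$, the Gaussian $G_{\mathbf s}(x_0\mid x_T)$ therefore has mean $O(1/n)$, and its covariance is within $O(n^{-4})$ of that of $g_v$. So it is within $O(1/n)$ of $g_v$ in total variation.

Put $\delta_0=e^{-8H}/8$, and let $\mathcal E$ be any Borel set with $g_v(\mathcal E)\le\delta_0$. On $\mathcal G$, we have $G_{\mathbf s}(x_0\in\mathcal E\mid x_T)\le2\delta_0$. The inequality $\mu(\mathcal E)\log(1/G(\mathcal E))\le\mathrm{KL}(\mu\|G)+\log2$ then gives $\mathbb P(x_0\in\mathcal E\mid\mathbf s,x_T)\le\frac12$ on $\mathcal G$. Consequently,
$$\mathbb P(x_0\notin\mathcal E,\ x_T\in\cdot\,)\ge\tfrac14\hat\nu_v .\tag{15}$$
The measure on the right does not depend on $\mathcal E$.

Suppose that $\mathrm{KL}(g_v\|\mu)\le\lambda$. Then $\int(\log\frac{dg_v}{d\mu})_+\,dg_v\le\lambda+1$. By Markov's inequality, $\mu\ge e^{-(\lambda+1)/\delta_0}g_v$ outside a set of $g_v$-measure at most $\delta_0$. Applying (15) to that set gives
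$$\mu P^T\ge\tfrac14e^{-(\lambda+1)/\delta_0}\,\hat\nu_v .\tag{16}$$

*Combining the two parts.* By (14) and (16), there is a constant $C_1$ such that $\mu_{\mathbf s}P^T\ge\beta(v,v')\hat\nu_{v'}$ for every good $\mathbf s$ ending in $v$ and every $v'$. The weights $\frac14(\chi_{\{v=v'\}}+1/S)$ sum to $\frac12$ over $v'$. Hence
$$\sum_{v'}q_{v'}(x)\hat\nu_{v'}\le\frac12\sum_{\mathbf s\text{ good}}\mathbb P_x(\mathbf s)\,\mu_{\mathbf s}P^T\le\frac12P^{2T}(x,\cdot).\qquad∎$$

### The score under the reweighted law

**Claim 3.** *The bounds (9) hold.*

**Proof.** Let $L$ be the total number of steps in the $S$ excursions. Let $V=\sum_tx_tx_t^\top$, summed over these steps, and put $Y=L+\|V\|$.

*Tail of $Y$.* Fix a unit vector $e$ and start from $g_v$. Under any imposed word, the variables $\langle e,x_t\rangle$ are centered and jointly Gaussian, with covariances at most $a^{|t-t'|}/(1-\gamma)$ in absolute value. Their covariance matrix therefore has norm at most $C$. Summing over all words of length $m$ gives, for the true chain,
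$$\mathbb E\exp\Big(c\sum_{t<m}\langle e,x_t\rangle^2\Big)\le(M+1)^m2^{m/2}.$$
Since $\hat\nu_v\le2g_vP^T$, Jensen's inequality shows that the chain started from $\hat\nu_v$ satisfies, for $0<\lambda\le1$,
$$\mathbb E\exp\Big(\frac{c\lambda}T\sum_{t<2Tm}\big(1+\langle e,x_t\rangle^2\big)\Big)\le e^{C\lambda m}.$$
Take $\lambda$ small, split according to the value of $\tau_v$, and apply Cauchy–Schwarz with its geometric tail. For the sum over one excursion, this gives
$$\mathbb E\exp\Big(\frac cT\sum_t\big(1+\langle e,x_t\rangle^2\big)\Big)\le C.$$
The excursions are independent. A Chernoff bound and a $\frac14$-net of $9^n$ unit vectors yield
$$\mathbb P(Y>CTu)\le e^{-u}\qquad\text{for }u\ge K\ge S+n.\tag{17}$$

*Tail of the score.* Run the excursions one after another. For deterministic signs $\varepsilon_b$, put $\Xi^\varepsilon=\sum_b\varepsilon_b\xi_b$.

The sum $\sum_t\|\Delta_{s_t}x_t\|^2$ is at most $\|V\|$ if $\|\Delta\|_F\le1$, and at most $L+\operatorname{tr}V/n$ if $\|\Delta\|_\sigma\le1$. In either case it is at most $Y$.

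Each coin $\eta_b$ is tossed before its block. So $\langle\Xi^\varepsilon,\Delta\rangle$ is a stopped martingale with conditionally Gaussian increments and predictable variation at most $4Y$. Therefore
$$\mathbb P\big(|\langle\Xi^\varepsilon,\Delta\rangle|>z,\ Y\le y\big)\le2e^{-z^2/(8y)}.$$
Apply this to the given $\Delta$, and to a $\frac12$-net of the unit Frobenius sphere with at most $5^{Mn^2}$ points. Together with (17), it shows that for $u\ge K$, outside an event of probability $3e^{-u}$,
$$Y\le CTu,\qquad|\langle\Xi,\Delta\rangle|\le C\sqrt T\,u,\qquad\|\Xi^\varepsilon\|_F^2\le CTu(u+n^2).\tag{18}$$

*Reweighting.* By (8) and Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb P^*(\mathcal E)\le CSe^K\,\mathbb P(\mathcal E)^{1/2}\le Ce^{2K}\,\mathbb P(\mathcal E)^{1/2}.$$
So, for $u\ge8K$, (18) fails with $\mathbb P^*$-probability at most $Ce^{-u/4}$. Integrating over $u$ and using $TK\le C\kappa$, we obtain
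$$\mathbb E^*Y\le C\kappa,\qquad\mathbb E^*|\langle\Xi,\Delta\rangle|\le C\kappa,\qquad\mathbb E^*\|\Xi^\varepsilon\|_F^2\le C\kappa(\kappa+n^2).$$
The middle bound is the first part of (9). Averaging the last bound over independent uniform signs gives $\mathbb E^*\sum_b\|\xi_b\|_F^2\le C\kappa(\kappa+n^2)$.

Finally,
$$\mathcal H=\Xi\otimes\Xi-\frac12\sum_b\xi_b\otimes\xi_b-2\sum_b\eta_b\mathcal I_b .$$
The forms $\mathcal I_b$ are positive semidefinite, and $\sum_b\operatorname{tr}\mathcal I_b\le n\operatorname{tr}V\le n^2Y$. Hence
$$\|\mathcal H\|_*\le\|\Xi\|_F^2+\frac12\sum_b\|\xi_b\|_F^2+2n^2Y,$$
which gives the second part of (9). ∎
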